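\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\SEQ}{\mathbf{SEQ}(\mathcal C)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title[Averaging strings can destroy convergence]{Averaging Strings of Projections Can Destroy Convergence, but Only in Codimension Four or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that countably many closed convex subsets of $\R^n$ have a common point, and that successive projections onto them converge in whatever order they are performed. Must every string-averaging algorithm for these sets converge too? We show that it must if the strings have bounded length, if the sets are half-spaces or affine subspaces, or if the intersection has codimension at most three. In each case the limit lies in every set that receives infinite total weight. In general, however, the answer is no. We construct polyhedral cones in $\R^4$ for which all sequences of successive projections converge, but an algorithm that always moves halfway to the end of a single string diverges. The lengths of its strings may grow arbitrarily slowly. Thus the conditions on length and on codimension are both best possible.
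\end{abstract}

\maketitle

\section{Introduction}

String-averaging algorithms for convex feasibility, introduced by Censor, Elfving and Herman \cite{CEH01}, are built from two operations: composing projections, and averaging the results. For finitely many intersecting sets in $\R^n$ such algorithms always converge. For infinitely many sets, composition alone can produce a divergent sequence \cite[Example~4.1]{Comb97}. This paper asks whether averaging is a second, independent source of divergence.

The question arises from the work of Kong, Pajoohesh and Herman \cite{KPH19}, who allow infinitely many sets, arbitrarily long strings and arbitrarily small weights. They prove that all such algorithms converge if the intersection of the sets is $n$-dimensional, and also if the union of every subcollection is closed. Their counterexamples in the absence of these hypotheses involve no averaging at all. One may therefore suspect that the exact hypothesis is simply that all sequences of successive projections converge. We will see that this is true in codimension at most three and false in every higher codimension.

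Other results for infinitely many sets restrict the algorithm. For instance, the modular procedure of Reich and Zalas \cite{ReZa16} has been extended to infinite families in \cite{BGR23,BaCe26}, under controls that return to each index at bounded intervals. We know of no earlier comparison between the collections on which successive projections always converge and those on which string-averaging always converges. The comparison is easy when all the sets are affine subspaces, because an averaged iterate is then the expectation of the result of a random sequence of projections, and dominated convergence applies. That argument is unavailable even for half-spaces.

\subsection{Notation and Definitions}

Our setting is that of \cite{KPH19}. Let $\C=\{C_1,C_2,\dots\}$ be a collection of closed convex subsets of $\R^n$ whose intersection $F$ is nonempty. The \emph{codimension} of $F$ is $n$ minus the dimension of its affine hull. We write $P_C$ for the nearest point projection onto a closed convex set $C$, $P_i$ for $P_{C_i}$, and $d(x,Z)$ for the distance from $x$ to a set $Z$.

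An \emph{index vector} of \emph{length} $m\ge1$ is a sequence $\iota=(\iota_1,\dots,\iota_m)$ of positive integers, and $P[\iota]=P_{\iota_m}\circ\dots\circ P_{\iota_1}$. We write $\iota\ni j$ if $j$ occurs in $\iota$. An \emph{orbit} is a sequence in $\R^n$ that satisfies
\begin{equation}\label{alg}
x^{k+1}=\sum_\iota w^k(\iota)\,P[\iota](x^k)\qquad(k\ge0),
\end{equation}
where each $w^k$ is a nonnegative, finitely supported function on the index vectors with sum $1$. The orbit \emph{uses} $\iota$ if $w^k(\iota)>0$ for some $k$. An index $j$ is \emph{persistent} if $\sum_k\sum_{\iota\ni j}w^k(\iota)=\infty$. We say that the orbit \emph{succeeds} if it converges and its limit lies in $C_j$ for every persistent $j$. This is the conclusion of the First and Third Convergence Theorems of \cite{KPH19}.

An orbit is \emph{sequential} if $x^{k+1}=P_{i_k}(x^k)$ for some indices $i_0,i_1,\dots$. The following condition is obviously necessary for all orbits to succeed:
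\[
\SEQ:\qquad\text{every sequential orbit converges.}
\]
It makes no demand on the location of the limits.

\subsection{Outline of the Main Results}

We prove three transfer theorems. They say that, if $\SEQ$ holds, then an orbit succeeds under any one of these hypotheses:
\begin{enumerate}
\item The index vectors it uses have bounded length (Theorem~\ref{first}).
\item Every $C_i$ is a half-space or an affine subspace (Theorem~\ref{second}).
\item $F$ has codimension at most $3$ (Theorem~\ref{third}).
\end{enumerate}
So for linear constraints in any dimension, and for arbitrary convex sets in codimension at most $3$, the condition $\SEQ$ is necessary and sufficient for all orbits to succeed.

Our fourth result, Theorem~\ref{fourth}, shows that the transfer can fail in every codimension from $4$ upward. It fails for the simplest kind of average,
\begin{equation}\label{half}
x^{k+1}=\tfrac12x^k+\tfrac12P[\iota^k](x^k).
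\end{equation}
In our example the unrelaxed iteration $x^{k+1}=P[\iota^k](x^k)$, with the same index vectors, converges to the unique point of $F$. Under-relaxation, which is ordinarily used to obtain convergence, here destroys it.

\section{First Transfer Theorem}

\begin{theorem}[First Transfer Theorem]\label{first}
Suppose $\SEQ$ holds. Then every orbit that uses only index vectors of bounded length succeeds.
\end{theorem}

\subsection{Preliminary Results}

Nothing in this subsection requires bounded lengths. We use two standard facts. First, $P_C(x)$ is the only point of $C$ such that
\begin{equation}\label{vi}
\ip{x-P_C(x)}{c-P_C(x)}\le0\qquad\text{for all }c\in C.
\end{equation}
Second, for all $x$ and $y$,
\begin{equation}\label{firm}
\|P_C(y)-P_C(x)\|^2\le\|y-x\|^2-\|(P_C(y)-P_C(x))-(y-x)\|^2.
\end{equation}

After a translation, we assume throughout that $0$ lies in the relative interior of $F$. Then no $P[\iota]$ increases norms, and every orbit satisfies
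\begin{equation}\label{var}
\begin{split}
\sum_\iota w^k(\iota)\|P[\iota](x^k)-x^{k+1}\|^2
&=\sum_\iota w^k(\iota)\|P[\iota](x^k)\|^2-\|x^{k+1}\|^2\\
&\le\|x^k\|^2-\|x^{k+1}\|^2.
\end{split}
\end{equation}
In particular, orbits are bounded and $\|x^k\|$ converges.

Given a family of nonexpansive maps of $\R^n$, say that $y$ is \emph{reachable} from $x$ if for every $\epsilon>0$ some finite, possibly empty, composition $T$ of these maps has $\|T(x)-y\|<\epsilon$.

\begin{lemma}\label{closed}
Reachability is transitive, and its graph is closed in $\R^n\times\R^n$.
\end{lemma}

\begin{proof}
For nonexpansive $T$ and $T'$ we have $\|T'T(x)-z\|\le\|T(x)-y\|+\|T'(y)-z\|$ and $\|T(x)-y\|\le\|T(x')-y'\|+\|x-x'\|+\|y-y'\|$.
\end{proof}

We write $x\reach y$ for reachability by the maps $P_i$, and put $R(x)=\{y\mid x\reach y\}$. A nonempty compact set $R$ is \emph{invariant} if $P_i(R)\subseteq R$ for all $i$. The set $R(x)$ is invariant and contains $x$, but it need not be convex.

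\begin{lemma}\label{trip}
$\SEQ$ holds if and only if $p\reach q\reach p$ implies $p=q$.
\end{lemma}

\begin{proof}
In a sequential orbit $x^k\reach x^l$ whenever $k\le l$. By Lemma~\ref{closed}, any two cluster points satisfy $p\reach q\reach p$. This proves the ``if'' part.

Conversely, suppose $p\reach q\reach p$ and $p\ne q$. Choose compositions that alternately take $p$ near $q$ and $q$ near $p$, with errors whose sum is less than $\|p-q\|/3$. Their concatenation, started at $p$, is a sequential orbit that comes within $\|p-q\|/3$ of each of the two points infinitely often.
\end{proof}

All three transfer theorems will be deduced from the next lemma.

\begin{lemma}\label{reduce}
Suppose $\SEQ$ holds. If $q\in R(p)$ for all cluster points $p$ and $q$ of an orbit, then the orbit succeeds.
\end{lemma}

\begin{proof}
By Lemma~\ref{trip} there is just one cluster point $p$, so $x^k\to p$. Let $j$ be persistent. By \eqref{var},
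\[
\sum_k\sum_{\iota\ni j}w^k(\iota)\|P[\iota](x^k)-x^{k+1}\|^2<\infty.
\]
Hence there are $k_s\to\infty$ and $\iota^s\ni j$ with $P[\iota^s](x^{k_s})\to p$. Stopping this composition just after an application of $P_j$ gives a point $q^s\in C_j$ with $x^{k_s}\reach q^s\reach P[\iota^s](x^{k_s})$. The bounded sequence $(q^s)$ has a cluster point $q\in C_j$, and $p\reach q\reach p$. So $p=q\in C_j$.
\end{proof}

\subsection{Proof of the First Transfer Theorem}

Let $m$ bound the lengths, and let $R$ be invariant. We claim that
\begin{equation}\label{shadow}
d(x^{k+1},R)^2\le d(x^k,R)^2+(m+1)\bigl(\|x^k\|^2-\|x^{k+1}\|^2\bigr).
\end{equation}
Let $r$ be a point of $R$ nearest to $x=x^k$. For each $\iota$ with $w^k(\iota)>0$, put
\[
u_\iota=(P[\iota](r)-P[\iota](x))-(r-x),\qquad \xi_\iota=P[\iota](x)-x^{k+1}.
\]
Summing \eqref{firm} along $\iota$ and using the Cauchy--Schwarz inequality gives $\|P[\iota](r)-P[\iota](x)\|^2\le\|r-x\|^2-\|u_\iota\|^2/m$. Therefore
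\begin{align*}
\|P[\iota](r)-x^{k+1}\|^2
&\le\|r-x\|^2-\|u_\iota\|^2/m+2\ip{r-x+u_\iota}{\xi_\iota}+\|\xi_\iota\|^2\\
&\le\|r-x\|^2+2\ip{r-x}{\xi_\iota}+(m+1)\|\xi_\iota\|^2.
\end{align*}
The left side is at least $d(x^{k+1},R)^2$, because $P[\iota](r)\in R$. Now average over $\iota$. Since $\sum_\iota w^k(\iota)\xi_\iota=0$, the claim follows from \eqref{var}.

By \eqref{shadow}, $d(x^k,R)^2+(m+1)\|x^k\|^2$ is nonincreasing, so $d(x^k,R)$ converges. If $p$ is a cluster point and $R=R(p)$, then the limit is $0$. Every cluster point thus lies in $R(p)$, and Lemma~\ref{reduce} applies.\hfill\qedsymbol

\section{Second Transfer Theorem}

\begin{theorem}[Second Transfer Theorem]\label{second}
Suppose each $C_i$ is a closed half-space or an affine subspace. Then every orbit succeeds if and only if $\SEQ$ holds.
\end{theorem}

\subsection{A Regularized Distance}

Projections do not increase the distance to an invariant set, but averaging may. To control averages we use the regularization of Lasry and Lions \cite{LaLi86}. For a nonempty compact set $R$ and $0<t\le1/2$, define
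\[
G_t(x)=\max_{z\in\R^n}\bigl(d(z,R)^2-\|z-x\|^2/t\bigr).
\]
The following properties are standard.

\begin{lemma}\label{LL}
The maximum is attained at a unique point $z=z_t(x)$, and:
\begin{enumerate}
\item $G_t+\|\cdot\|^2/t$ is convex and $C^1$, and $\nabla G_t(x)=2(z-x)/t$.
\item $x=(1-t)z+t\bar r$, where $\bar r$ is a convex combination of points of $R$ nearest to $z$.
\item $\|x-z\|\le2t\,d(x,R)$, and $d(x,R)^2\le G_t(x)\le d(x,R)^2/(1-t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function
\[
H(z)=\|z\|^2/t-d(z,R)^2=(1/t-1)\|z\|^2+\max_{r\in R}\bigl(2\ip zr-\|r\|^2\bigr)
\]
is strongly convex, and $G_t(x)+\|x\|^2/t$ is the value of its convex conjugate at $2x/t$. This gives uniqueness and assertion~1. Assertion~2 is the optimality condition $2x/t\in\partial H(z)$. It implies $\|x-z\|\le t\,d(z,R)\le t\,d(x,R)+t\|x-z\|$, which gives the first part of assertion~3. For the lower bound on $G_t$, try $z=x$. For the upper bound, use $(d+s)^2-s^2/t\le d^2/(1-t)$ with $d=d(x,R)$ and $s=\|z-x\|$.
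\end{proof}

\subsection{Proof of the Second Transfer Theorem}

Let $R$ be invariant, and put $V=G_{1/2}+2\|\cdot\|^2$. This function is convex, and $\nabla V(x)=4z$ with $z=z_{1/2}(x)$. We show that
\begin{equation}\label{descent}
\ip{z}{x-P_i(x)}\ge0\qquad\text{whenever }x\notin C_i.
\end{equation}
Every point $r$ of $R$ nearest to $z$ satisfies
\begin{equation}\label{near}
\|P_i(r)-z\|\ge\|r-z\|.
\end{equation}

Suppose first that $C_i=\{y\mid\ip\nu y\le\beta\}$. Then $\beta\ge0$, as $0\in C_i$. If $z$ were in $C_i$, then \eqref{firm} and \eqref{near} would put every such $r$ in $C_i$, and so $x=(z+\bar r)/2$ would be in $C_i$. Hence $\ip\nu z>\beta\ge0$, which gives \eqref{descent}.

Suppose next that $C_i$ is an affine subspace. It contains $0$, so $Q=I-P_i$ is a linear orthogonal projection. Now \eqref{near} says that $\|Qz\|\ge\|Qr-Qz\|$, which implies $\ip{Qz}{Qr}\ge0$. Thus $2\ip z{Qx}=\|Qz\|^2+\ip{Qz}{Q\bar r}\ge0$, and \eqref{descent} holds again.

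All points of the segment from $x$ to $P_i(x)$ have the same projection onto $C_i$. Integrating \eqref{descent} along the segment gives $V(P_i(x))\le V(x)$. By convexity, $V$ is nonincreasing along every orbit, so $G_{1/2}(x^k)$ converges. If $p$ and $q$ are cluster points and $R=R(p)$, it follows that
\[
d(q,R)^2\le G_{1/2}(q)=G_{1/2}(p)=0.
\]
Lemma~\ref{reduce} completes the proof.\hfill\qedsymbol

\section{Third Transfer Theorem}

\begin{theorem}[Third Transfer Theorem]\label{third}
Suppose $F$ has codimension at most $3$. Then every orbit succeeds if and only if $\SEQ$ holds.
\end{theorem}

For general convex sets we will prove a substitute for \eqref{descent} only near one well-chosen level of the distance function. That is enough to separate two cluster points. The bound on the codimension is used twice: to find the level, and to prove the inequality there.

\subsection{Two Lemmas}

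Let $L$ be the linear span of $F$ and $\pi$ the orthogonal projection onto $L$. Choose $\varrho>0$ so that $F$ contains every $l\in L$ with $\|l\|\le\varrho$. In this subsection we fix a point $p\notin L$, an invariant set $R$, and $\lambda\in(0,1)$. Define
\[
S=\{x\mid\|x\|=\|p\|,\ \pi x=\pi p\},\qquad E(x)=L+\R x,\qquad\psi(x)=d(\lambda x,R)^2.
\]
Then $S$ is a sphere of dimension at most $2$, and $\dim E(x)\ge n-2$ for $x\in S$. Call $x\in S$ \emph{critical} if some point of $R$ nearest to $\lambda x$ lies in $E(x)$. The critical points form a compact set $Z$.

Our first lemma is a variant of Sard's theorem for $C^{1,1}$ functions of two variables \cite{Bate93}. We give a direct proof.

\begin{lemma}\label{sard}
The set $\psi(Z)$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Let $x\in Z$, and let $r=l+\alpha x$, with $l\in L$, be a point of $R$ nearest to $\lambda x$. Then $|\alpha|\le\|r\|/\|p-\pi p\|$. For $x'\in S$ we have
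\[
\psi(x')-\psi(x)\le\|\lambda x'-r\|^2-\|\lambda x-r\|^2=2\lambda\ip r{x-x'}=\lambda\alpha\|x-x'\|^2.
\]
So $|\psi(x')-\psi(x)|$ is at most a constant times $\|x'-x\|^2$ on $Z$. Using finitely many bi-Lipschitz charts of $S$, it suffices to show that $\phi(K)$ is null whenever $K\subseteq[0,1]^2$ is compact and $\phi:K\to\R$ satisfies $|\phi(u')-\phi(u)|\le A\|u'-u\|^2$.

The part of $K$ in a square of area $a$ is mapped into an interval of length $2Aa$. Hence null sets have null images, and we need only consider the density points of $K$. Fix a positive integer $N$. If $u$ is a density point and $u'\in K$ is close enough to $u$, then each point $u+j(u'-u)/N$, $0\le j\le N$, is within $\|u'-u\|/N$ of $K$. So $u$ is joined to $u'$ in $K$ by $N$ steps of length at most $3\|u'-u\|/N$, and
\[
|\phi(u')-\phi(u)|\le(9A/N)\|u'-u\|^2.
\]
Let $K_s$ be the set of $u\in K$ for which this holds for all $u'\in K$ with $\|u'-u\|<1/s$. Dividing $[0,1]^2$ into small squares shows that $\phi(K_s)$ has outer measure at most $18A/N$. The sets $K_1\subseteq K_2\subseteq\cdots$ cover the density points, so the same bound holds for the image of the set of density points. Now let $N\to\infty$.
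\end{proof}

\begin{lemma}\label{key}
Let $\Sigma\subseteq S\setminus Z$ be compact. There is an $\epsilon\in(0,1/4]$ with the following property. If $0<t\le\epsilon$, if $x\notin C_i$ is within distance $\epsilon$ of a point of $\Sigma$, and if $\nu$ is the unit vector in the direction of $x-P_i(x)$, then
\[
\ip\nu{\lambda x-z_t(\lambda x)}\le\ip\nu x.
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples $(t,x,i)$ with $1/4\ge t\to0$ and $x\to x_*\in\Sigma$. We suppress the index of this sequence, and discard finitely many terms when necessary. Put
\[
y=P_i(x),\quad z=z_t(\lambda x),\quad\sigma=\ip\nu{\lambda x-z},\quad\delta=\|x-y\|,\quad\beta=\ip\nu y.
\]
By \eqref{vi} we have $\beta\ge0$, and our assumption is that
\begin{equation}\label{bad}
\ip\nu x=\delta+\beta<\sigma.
\end{equation}
Assertion~3 of Lemma~\ref{LL} gives $z\to\lambda x_*$. Hence $\sigma\to0$ and $y\to x_*$. By assertion~2, some point $r$ of $R$ nearest to $z$ has $\ip\nu{r-z}\ge\sigma/t$. Put
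\[
g=r-z,\qquad h=\lambda y-z,\qquad a=r-P_i(r),\qquad E=E(y).
\]
Then $h\to0$. Passing to a subsequence, we may assume $\nu\to\nu_*$ and $g\to g_*$. A subscript $E$ will denote orthogonal projection onto $E$.

\emph{Step 1: a ball in $C_i$.} There is a fixed $\eta>0$ such that
\begin{equation}\label{ball}
\lambda y+v\in C_i\qquad\text{for all $v\in E$ with $\|v\|\le\eta$.}
\end{equation}
Indeed, write $v=l+\mu y$ with $l\in L$. As $y\to x_*\notin L$, both $\|l\|$ and $|\mu|$ are at most a constant times $\|v\|$. If $\lambda+\mu\ge0$ and $\|l\|\le(1-\lambda-\mu)\varrho$, then $\lambda y+v$ lies in the convex hull of $F\cup\{y\}$. This proves \eqref{ball}. Applying \eqref{vi} at $x$ to the points \eqref{ball}, we get
\begin{equation}\label{nuE}
\eta\|\nu_E\|\le(1-\lambda)\beta\le\sigma.
\end{equation}

\emph{Step 2: two estimates for $a$.} Applying \eqref{vi} at $r$ to the same points gives $\ip a{h-g}\le-\|a\|^2-\eta\|a_E\|$. Since $P_i(r)\in R$, we also have $\|g-a\|\ge\|g\|$, that is, $\ip ag\le\|a\|^2/2$. Adding $1-\kappa$ times the second inequality to the first yields
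\begin{equation}\label{upper}
\ip a{h-\kappa g}\le-\tfrac14\|a\|^2-\eta\|a_E\|\qquad\text{whenever }|\kappa|\le\tfrac12.
\end{equation}
The case $\kappa=0$ shows that $\|a\|\le4\|h\|\to0$.

On the other hand, $\ip\nu{P_i(r)}\le\beta\le\sigma$ and $\ip\nu z=\lambda\ip\nu x-\sigma\ge-\sigma$. Therefore
\begin{equation}\label{lower}
\|a\|\ge\ip\nu a\ge\ip\nu g-2\sigma\ge\tfrac12\ip\nu g\ge\frac\sigma{2t}>0.
\end{equation}

\emph{Step 3: counting dimensions.} By \eqref{nuE} and \eqref{lower}, the unit vector $\nu_*$ is orthogonal to $E(x_*)$ and to $g_*$. Also, $\lambda x_*+g_*$ is a point of $R$ nearest to $\lambda x_*$. As $x_*$ is not critical, $g_*\notin E(x_*)$. Since $\dim E(x_*)\ge n-2$, it follows that
\[
\R^n=E(x_*)\oplus\R\nu_*\oplus\R g_*.
\]
We can therefore write $h=v+\alpha\nu+\kappa g$, where $v\in E$ and $v,\alpha,\kappa\to0$. Take the inner product with $\nu$, and note that $\ip\nu h=\sigma-\lambda\delta\in[0,\sigma]$ by \eqref{bad}. Using \eqref{nuE} and \eqref{lower}, we obtain
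\[
|\alpha|\le\sigma+\sigma\|v\|/\eta+2|\kappa|\,\|a\|=o(\|a\|).
\]
But $\ip a{h-\kappa g}\ge-\|v\|\,\|a_E\|-|\alpha|\,\|a\|$. This contradicts \eqref{upper} as soon as $|\kappa|\le1/2$, $\|v\|\le\eta$ and $|\alpha|<\|a\|/4$.
\end{proof}

\subsection{Proof of the Third Transfer Theorem}

Let $p$ and $q$ be cluster points of an orbit, and put $R=R(p)$. By Lemma~\ref{reduce}, it suffices to derive a contradiction from the assumption that $q\notin R$.

If $\|x'-c\|\le\|x-c\|$ for all $c\in F$, then $2\ip c{x-x'}\le\|x\|^2-\|x'\|^2$ for all $c\in F$, and hence
\begin{equation}\label{fejer}
2\varrho\|\pi x-\pi x'\|\le\|x\|^2-\|x'\|^2.
\end{equation}
This applies when $x=x^k$ and $x'=p$, so $\pi x^k\to\pi p$. Thus $\pi q=\pi p$ and $\|q\|=\|p\|$. As $q\ne p$, we conclude that $p\notin L$ and $q\in S$.

Choose $\lambda<1$ so close to $1$ that $\psi(p)<\psi(q)$. By Lemma~\ref{sard} there is a number $b\in(\psi(p),\psi(q))$ such that $\Sigma=\{x\in S\mid\psi(x)=b\}$ contains no critical point. Let $\epsilon$ be given by Lemma~\ref{key}. By compactness there is a $\tau>0$ such that $\psi(p)+2\tau<b<\psi(q)-2\tau$ and such that every $x$ with
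\begin{equation}\label{collar}
d(x,S)\le\tau\quad\text{and}\quad|\psi(x)-b|\le2\tau
\end{equation}
is within $\epsilon$ of a point of $\Sigma$. (If $\Sigma$ is empty, this means that no $x$ satisfies \eqref{collar}.) Likewise there is a $\gamma>0$ such that
\begin{equation}\label{nearS}
\bigl|\|x\|^2-\|p\|^2\bigr|\le\gamma\ \text{ and }\ \|\pi x-\pi p\|\le\gamma/\varrho\quad\text{imply}\quad d(x,S)\le\tau.
\end{equation}

Let $B=\{x\mid\|x\|\le\|x^0\|\}$. Using Lemma~\ref{LL}, fix $t\le\epsilon$ so small that $\phi(x)=G_t(\lambda x)$ satisfies $|\phi-\psi|\le\tau$ on $B$. Let $\chi:\R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,b-\tau]$ and to $1$ on $[b+\tau,\infty)$. Define
\[
W(x)=\chi(\phi(x))+M\|x\|^2,
\]
where $M$ is still to be chosen. Whatever its value, $W(q)=W(p)+1$.

The function $\phi$ is Lipschitz on $B$, and $\phi(x')\ge\phi(x)+\ip{\nabla\phi(x)}{x'-x}-\|x'-x\|^2/t$ by Lemma~\ref{LL}. Since $\chi'\ge0$, Taylor's theorem gives a constant $M_0$ such that
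\[
\chi(\phi(x'))\ge\chi(\phi(x))+\chi'(\phi(x))\ip{\nabla\phi(x)}{x'-x}-M_0\|x'-x\|^2
\]
for $x,x'\in B$. Take $M\ge\max(M_0,\ 1/\gamma,\ \max\chi'/t)$. Then $W$ is convex on $B$.

Let $k$ be so large that $\|x^k\|^2\le\|p\|^2+\gamma$. We claim that
\begin{equation}\label{mono}
W(P[\iota](x^k))\le W(x^k)\qquad\text{for every index vector }\iota.
\end{equation}
If $\|P[\iota](x^k)\|^2\le\|x^k\|^2-\gamma$, this follows from $M\gamma\ge1$. Otherwise, consider the polygonal path through $x^k,P_{\iota_1}(x^k),\dots,P[\iota](x^k)$. The distance to each point of $F$ is nonincreasing along it. By \eqref{fejer} and \eqref{nearS}, the whole path lies within $\tau$ of $S$.

At an interior point $x$ of one of its segments, the path has direction $-\nu$, where $\nu$ is the unit vector along $x-P_i(x)$ for the relevant $i$. Here $\ip\nu x\ge0$, and the derivative of $W$ along the path is
\[
\frac{2\lambda}t\,\chi'(\phi(x))\,\ip\nu{\lambda x-z_t(\lambda x)}-2M\ip\nu x.
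\]
This is nonpositive if $\chi'(\phi(x))=0$. If $\chi'(\phi(x))\ne0$, then \eqref{collar} holds, and the derivative is nonpositive by Lemma~\ref{key} and the choice of $M$. This proves \eqref{mono}.

By convexity, $W(x^{k+1})\le W(x^k)$ for all large $k$. So $W(x^k)$ converges and $W(p)=W(q)$, a contradiction.\hfill\qedsymbol

\section{Non-Transfer Theorem}

\begin{theorem}[Non-Transfer Theorem]\label{fourth}
There is a countable collection $\C$ of polyhedral cones in $\R^4$, with intersection $\{0\}$, such that:
\begin{enumerate}
\item $\SEQ$ holds.
\item For every unbounded sequence $(\ell_k)$ of positive integers, there is a divergent orbit of the form \eqref{half} in which $\iota^k$ has length at most $\ell_k$ and every index is persistent.
\end{enumerate}
Whenever $4\le m\le n$, there is also a collection in $\R^n$ with properties 1 and 2 whose intersection has codimension $m$.
\end{theorem}

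The projections we use will all preserve a certain nonconvex set $\Gamma$, so no sequential orbit can move away from $\Gamma$. But the distance to $\Gamma$ has a ridge. Averaging across the ridge, over a width $\delta$, gains distance of order $\delta$ and loses norm only of order $\delta^2$. The main task is to connect the two sides of the ridge by projections with negligible loss.

\subsection{The Cones}

Write points of $\R^4$ as $x=(x_0,x_1,x_2,x_3)$, with standard basis $e_0,\dots,e_3$. Let
\[
\Gamma=\cone(e_0,e_1)\cup\cone(e_0,e_2),\qquad f(x)=d(x,\Gamma)^2.
\]
On the nonnegative orthant $\R^4_+$ we have $f(x)=x_3^2+\min(x_1,x_2)^2$. Put
\[
K(s_1,s_2)=\{y\in\R^4_+\mid y_1\le s_1y_0,\ y_2\le s_2y_0\},\qquad K_s=K(s,s).
\]
For $s>0$, let $\F_s$ be the family of convex polyhedral cones $C\subseteq K_s$ that contain $e_0$ or $e_3$ and satisfy $P_C(\Gamma)\subseteq\Gamma$. This family is symmetric under exchange of coordinates $1$ and $2$. It contains the rays $\cone(e_0)$ and $\cone(e_3)$.

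\begin{lemma}\label{cones}
Let $0\le s_1,s_2\le s$. The following cones belong to $\F_s$:
\begin{enumerate}
\item $K(s_1,s_2)\cap\{y\mid\ip uy\ge0\}$, for any $u$ whose inner products with $e_0$, $e_0+s_1e_1$ and $e_0+s_2e_2$ are nonnegative.
\item $\cone(e_0+s_1e_1,\,e_3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only $P_C(\Gamma)\subseteq\Gamma$ needs proof. Let $C$ be the first cone. By symmetry, consider $r\in\cone(e_0,e_1)$. If $r_1\le s_1r_0$, then $r\in\cone(e_0,e_0+s_1e_1)\subseteq C$. Otherwise $r=\alpha(e_0+s_1e_1)+\mu(e_1-s_1e_0)$ with $\alpha,\mu\ge0$. The first summand lies in $C\cap\Gamma$. The second is orthogonal to it and has nonpositive inner product with all of $C$. By \eqref{vi}, $P_C(r)$ is the first summand.

The generators of the second cone are orthogonal, and $\Gamma$ is orthogonal to $e_3$. So $\Gamma$ is projected into $\cone(e_0+s_1e_1)\subseteq\Gamma$.
\end{proof}

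Write $x\reach_s y$ for reachability by the projections onto members of $\F_s$.

\begin{lemma}\label{free}
Let $x,y\in K_s$ have positive coordinates. If $\|x\|=\|y\|$ and $f(y)\le f(x)$, then $x\reach_sy$.
\end{lemma}

\begin{proof}
We use the idea of Moreau's catching-up scheme \cite{More77}. Let $\zeta:[0,1]\to\R^4$ be a $C^1$ curve. Suppose that for each $\tau$ there is a cone $D_\tau\in\F_s$ such that
\[
P_{D_\tau}\bigl(\zeta(\tau)-h\zeta'(\tau)\bigr)=\zeta(\tau)\qquad\text{for all }h\ge0.
\]
Then the projection onto $D_{j/N}$ takes $\zeta((j-1)/N)$ to within $o(1/N)$ of $\zeta(j/N)$, uniformly in $j$. Adding the $N$ errors shows that $\zeta(0)\reach_s\zeta(1)$.

Consider curves in $K_s$ on which coordinate $0$ is positive, and whose velocity at a point $z$ is a positive multiple of one of these vectors $u$:
\begin{enumerate}
\item[A.] $u=(1/z_0,\,-1/z_1,\,-1/z_2,\,1/z_3)$, when all coordinates are positive.
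\item[B.] $u=z_3e_j-z_je_3$, with $j=0$ or $j=2$.
\item[C.] $u=\pm(z_0e_1-z_1e_0)$, when $z_2=0$.
\end{enumerate}
Put $s_1=z_1/z_0$ and $s_2=z_2/z_0$. In cases A and B the vector $u$ meets the requirements for the first cone of Lemma~\ref{cones}, and we take that cone. In case C we take the second. In all cases the cone contains $z$ and has nonnegative inner product with $u$, while $\ip uz=0$. So $z-hu$ is projected to $z$, and all these curves can be followed.

In terms of the squares $Z_j=z_j^2$, motion A lowers $Z_1$ and $Z_2$ and raises $Z_0$ and $Z_3$, all at the same rate. Motion B transfers an amount from $Z_3$ to $Z_j$. Motion C transfers an amount in either direction between $Z_0$ and $Z_1$.

Let $X_j=x_j^2$, $Y_j=y_j^2$ and $\rho=\|x\|^2$. If $X_1\ge X_2$ and $Y_1\ge Y_2$, we use the following route, written in squared coordinates:
\begin{align*}
(X_0,X_1,X_2,X_3)&\xrightarrow{\ \mathrm A\ }(X_0+X_2,\,X_1-X_2,\,0,\,f(x))\\
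&\xrightarrow{\ \mathrm C\ }(\rho-f(x),0,0,f(x))\xrightarrow{\ \mathrm B\ }(\rho-f(y),0,0,f(y))\\
&\xrightarrow{\ \mathrm C\ }(Y_0,Y_1,0,f(y))\xrightarrow{\ \mathrm B\ }(Y_0,Y_1,Y_2,Y_3).
\end{align*}
The route stays in $K_s$, with coordinate $0$ positive. The end of its first leg is reached as a limit, by Lemma~\ref{closed}. If $X_1<X_2$ or $Y_1<Y_2$, exchange coordinates $1$ and $2$ in the first two or the last two legs, respectively.
\end{proof}

Write $x\Rightarrow_sy$ for reachability by the maps $\frac12(I+T)$, where $T$ is a finite composition of projections onto members of $\F_s$. If $x\reach_sy$, then $x\Rightarrow_s(x+y)/2$. These maps are positively homogeneous, so $x\Rightarrow_sy$ implies $\kappa x\Rightarrow_s\kappa y$ for $\kappa>0$.

\begin{prop}\label{climb}
For every $s>0$ we have $e_0\Rightarrow_se_3$ and $e_3\Rightarrow_se_0$.
\end{prop}

\begin{proof}
Fix distinct $\theta',\theta''\in(0,\pi/2)$ and $0<h<s\min(\cos\theta',\cos\theta'')$. For a large integer $N$ and $0\le j\le N$, put
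\begin{gather*}
\vartheta=|\theta''-\theta'|/N,\qquad\delta=2\vartheta/h,\qquad\theta_j=\theta'+j(\theta''-\theta')/N,\\
z^j=\bigl(\cos\theta_j,\ h+(-1)^j\delta,\ h-(-1)^j\delta,\ \sin\theta_j\bigr).
\end{gather*}
The error terms below are uniform in $j$. The points $z^j$ have a common norm, and
\[
\kappa=\frac{\ip{z^j}{z^{j+1}}}{\|z^j\|^2}=\frac{\cos\vartheta+2h^2-2\delta^2}{1+2h^2+2\delta^2}=1-O(N^{-2}).
\]
Let $y^j=2\kappa z^{j+1}-z^j$, the reflection of $z^j$ in the line $\R z^{j+1}$. Then $\|y^j\|=\|z^j\|$. For large $N$, both points lie in $K_s$ and have positive coordinates.

The smaller of coordinates $1$ and $2$ is $h-\delta$ for $z^j$, and $h-3\delta+O(N^{-2})$ for $y^j$. Coordinate $3$ of $y^j$ is at most $\sin\theta_j+2\vartheta+O(N^{-2})$. Hence, for large $N$,
\[
f(y^j)-f(z^j)\le4\vartheta-4h\delta+O(N^{-2})=-4\vartheta+O(N^{-2})<0.
\]
By Lemma~\ref{free}, $z^j\reach_sy^j$, and so $z^j\Rightarrow_s\kappa z^{j+1}$. Thus $z^0\Rightarrow_s\kappa^Nz^N$. As $N\to\infty$ we have $\kappa^N\to1$, and Lemma~\ref{closed} gives
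\[
(\cos\theta',h,h,\sin\theta')\Rightarrow_s(\cos\theta'',h,h,\sin\theta'').
\]
Let $h\to0$, and then let $(\theta',\theta'')$ tend to $(0,\pi/2)$ or to $(\pi/2,0)$.
\end{proof}

\subsection{Proof of the Non-Transfer Theorem}

For each integer $j\ge1$, Proposition~\ref{climb} with $s=1/j$ gives finite compositions $U_j$ and $U'_j$ of maps $\frac12(I+T)$ such that
\[
\|U_j(e_0)-e_3\|\le2^{-j-3},\qquad\|U_j'(e_3)-e_0\|\le2^{-j-3}.
\]
They involve finitely many members of $\F_{1/j}$. Let $\C=\{C_1,C_2,\dots\}$ consist of all these cones, for all $j$, together with $\cone(e_0)$, $\cone(e_3)$ and $K_1$. (The last belongs to $\F_1$, by Lemma~\ref{cones} with $u=e_0$.) The intersection of $\C$ is $\{0\}$.

To prove property 1, suppose $p\reach q\reach p$. Each $P_i$ is nonexpansive and maps $\Gamma$ into itself, so it does not increase $f$. Nor does it increase the norm. Hence $f(p)=f(q)$ and $\|p\|=\|q\|$. If both points lie in $\cone(e_0,e_3)=\bigcap_{s>0}K_s$, these equations imply $p=q$.

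Otherwise we may assume that $p\notin K_s$ for some $s>0$. All but finitely many members of $\C$ are contained in $K_s$. So there is a $\gamma>0$ such that $d(p,C_i)\ge\gamma$ whenever $p\notin C_i$. In any composition applied to $p$, the first projection that moves $p$ lowers the squared norm by at least $\gamma^2$, by \eqref{firm}. Thus $p$ is the only point of $R(p)$ with norm $\|p\|$, and again $p=q$. By Lemma~\ref{trip}, $\SEQ$ holds.

To prove property 2, start at $x^0=e_0$ and do the following for $j=1,2,\dots$:
\begin{itemize}
\item Apply the factors of $U_j$, and then $\frac12(I+P_i)$ for each $i\le j$ with $e_3\in C_i$.
\item Apply the factors of $U'_j$, and then $\frac12(I+P_i)$ for each $i\le j$ with $e_0\in C_i$.
\end{itemize}
Each step has the form \eqref{half}. Every cone contains $e_0$ or $e_3$, so every index is persistent. The additional maps fix $e_3$ and $e_0$, respectively, and all the maps are nonexpansive. So the accumulated error is at most $2\sum_j2^{-j-3}=1/4$. The orbit comes within $1/4$ of each of $e_0$ and $e_3$ infinitely often, and therefore diverges.

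All the iterates lie in $K_1$, so a step $\frac12(I+P_{K_1})$ has no effect. Before each step of the above orbit, insert such idle steps until $\ell_k$ is at least the length of the required index vector. This gives property 2.

For the last assertion of the theorem, use the cones $C_i\times\{0\}^{m-4}\times\R^{n-m}$.\hfill\qedsymbol

\section{Discussion and Conclusion}

We have shown that convergence of all sequential orbits guarantees the success of all string-averaging orbits, for every collection whose intersection has a given codimension, exactly when that codimension is at most $3$. Likewise, a prescribed sequence of bounds $\ell_k$ on the string lengths gives this guarantee for every collection exactly when the sequence is bounded. For linear equations and inequalities, neither restriction is needed.

The transfer theorems apply to collections that satisfy neither of the two geometric hypotheses of \cite{KPH19}. As a simple example, take countably infinitely many lines through the origin of $\R^2$, with a nowhere dense set of directions. A composition that loses little norm takes short steps close to a circle, so it cannot cross a gap between the directions. Hence $\SEQ$ holds by Lemma~\ref{trip}, and every orbit succeeds. The condition also holds whenever $F$ has codimension $1$, by the theorem of Bauschke, Dao and Moursi \cite[Thm.~2.8]{BDM15} that a sequence in $\R^n$ converges if its steps tend to zero and it is Fej\'er monotone with respect to such a set.

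All three transfer theorems remain true if vectors $v^k$ with $\sum_k\|v^k\|<\infty$ are added to the right side of \eqref{alg}. The argument is that of \cite{BuRZ08} and \cite[sec.~5]{KPH19}. Let $p^l$ be the limit obtained by omitting the perturbations from iteration $l$ onward. By nonexpansiveness, the perturbed iterates satisfy $\limsup_k\|x^k-p^l\|\le\sum_{j\ge l}\|v^j\|$. So they converge to $\lim_lp^l$, which lies in $C_j$ for every persistent $j$.

The modular procedure of \cite{ReZa16} permits averages of strings to be composed and averaged again. Theorem~\ref{fourth} shows that the first layer of averaging can create divergence. We do not know whether each further layer can do so on some collection for which the preceding layers always converge.

\end{document}
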